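\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Extremal Inequalities for Partially Ordered Gaussian Noises:\\ A Necessary and Sufficient Condition With Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximization of $\sum_i c_i h(X+Z_i)$ under a covariance constraint. The weights have arbitrary signs, and the Gaussian noises have positive definite covariances that respect a given finite partial order. Apart from a trivial case in which a constant input is optimal, we prove that a Gaussian maximizer exists in all dimensions, for all such covariances and all constraints, if and only if the weights satisfy a trace inequality on monotone families of matrices. Every Karush-Kuhn-Tucker point of the Gaussian problem is then a global maximizer. The Liu-Viswanath inequality and the extremal inequality of Liu, Liu, Poor and Shamai are special cases, and both are extended to further unordered noises with sharp constants. For diagonal covariances the criterion becomes a finite test, while in general we show that it is undecidable. As an application, we find the capacity region of a multiple-input multiple-output (MIMO) broadcast channel with degraded message sets, in which the receiver of the private message has independent finite-state fading on its antennas and the other receiver does not fade.
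\end{abstract}

\section{Introduction}

Converse proofs for vector Gaussian networks usually end with an optimization over input distributions. The basic example comes from the MIMO broadcast channel, whose capacity region was found by Weingarten, Steinberg and Shamai \cite{WSS06}. Liu and Viswanath \cite{LV07} derived the two-user converse from the fact that, for $\mu\ge1$, a Gaussian input maximizes $h(X+Z_1)-\mu h(X+Z_2)$ under a covariance constraint. With more receivers or channel states, the problem takes the form
\begin{equation}
\max_{X:\ \cov(X)\preceq S}\ \sum_{i\in\V}c_i\,h(X+Z_i), \label{eq:problem}
\end{equation}
where $\V$ is a finite set, the $c_i$ are real, and $Z_i\sim\mathcal N(0,K_i)$ is independent of $X\in\mathbb R^p$.

The known solutions of \eqref{eq:problem} fix a pattern of weights and some degradedness relations, and hold for all covariances that obey these relations. Weingarten \emph{et al.} \cite{WLSSV09} treated two groups of noises separated by an intermediate one, and Chong and Liang \cite{CL14} extended this to several layers. Liu, Liu, Poor and Shamai \cite{LLPS10} considered totally ordered noises with positive weights of sum one, together with one arbitrary noise of weight $-1$. Their argument used a vector form of Costa's entropy power inequality that turned out to fail in general \cite{CHW18}. Geng and Nair \cite{GN14} introduced a doubling method, which applies whenever a suitable factorization is available. Xu and Chen \cite{XC21} combined doubling with a monotone path, and proved the extremal inequalities of \cite{LV07} and \cite{LLPS10} by a common argument. All of these are sufficient conditions. In the other direction, Gaussian inputs can be suboptimal for two noises when $0<\mu<1$ \cite[Sec.~3.1]{LV07}.

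In this paper we determine all the weights and partial orders for which such a theorem is true (Theorem \ref{thm:main}). The answer is a trace inequality that involves no entropies. We evaluate it in several cases (Theorem \ref{thm:threshold}), and thereby extend \cite[Theorems 1 and 2]{XC21} in two ways. Any number of unordered noises may carry negative weights, and the total order on the other noises may be relaxed, for instance to a product order with product weights. If one assumes only that one of the positively weighted noises is the smallest, the negative weights must reach a threshold that we compute exactly. This threshold can be strictly larger for MIMO channels than for parallel channels. For parallel channels the criterion is a finite test (Theorem \ref{thm:parallel}). For general covariances no algorithm can replace it (Theorem \ref{thm:undec}).

Our starting point is the path of \cite{XC21}. In the coordinates $(B^*+K_i)^{-1}$, where $B^*$ is the candidate input covariance, that path moves the noises along straight lines towards one of the given noises. The monotonicity of Fisher information that drives it \cite[Sec.~III-C]{XC21} is also used here; closely related properties appear in \cite{BPPS13,RPD18}. We also use the enhancement idea of \cite{WSS06}. The new step is to let the lines meet at an additional noise, which is selected by a minimax argument. Additional receivers are a familiar device in converse proofs \cite{WLSSV09,GN22}. What we show is that a suitable meeting point exists whenever Gaussian optimality holds for the given weights and order. In this sense the monotone path method proves every true inequality of this class.

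Section \ref{sec:main} states and proves the characterization. Section \ref{sec:threshold} derives the explicit inequalities, and Section \ref{sec:undec} proves undecidability. Section \ref{sec:bc} treats the fading broadcast channel, and Section \ref{sec:concl} concludes.

\section{Extremal Inequalities of Liu-Viswanath Type}\label{sec:main}

Logarithms are natural, matrices are real unless stated otherwise, and $\ip{A}{B}=\tr(AB^T)$. We often use that $\ip AB\ge0$ for $A,B\succeq0$. Inputs have finite second moments, Gaussian inputs may be degenerate, and $\cov(X|U)$ is the conditional covariance averaged over $U$.

Let $(\V,\le)$ be a finite partially ordered set with real weights $c_i$. Larger elements stand for better channels: a family $(K_i)_{i\in\V}$ is \emph{compatible} if all $K_i\succ0$ and $K_j\preceq K_i$ whenever $i\le j$.

A set $\W\subseteq\V$ is an \emph{up-set} if $i\in\W$ and $i\le j$ imply $j\in\W$. Its weight is $c(\W)=\sum_{i\in\W}c_i$. Every nonnegative increasing function on $\V$ is a nonnegative combination of indicators of up-sets, namely of its level sets. This applies to $i\mapsto I(X;X+Z_i)$. Hence, if no up-set has positive weight, a constant $X$ solves \eqref{eq:problem}. We exclude this trivial case.

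Let $\C_d$ be the cone of families $P=(P_i)_{i\in\V}$ of $d\times d$ positive semi-definite matrices such that $P_i\preceq P_j$ whenever $i\le j$. Write $c[P]=\sum_ic_iP_i$. The \emph{trace condition} of size $d$ is
\begin{equation}
P,Q\in\C_d,\quad c[P]\succeq0,\quad c[Q]\succeq0
\quad\Longrightarrow\quad \sum_{i\in\V}c_i\ip{P_i}{Q_i}\ge0. \tag{$\mathrm T_d$}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that some up-set has positive weight. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition $(\mathrm T_d)$ holds for every $d\ge1$.
\item[(ii)] In every dimension $p$, if $(K_i)$ is compatible and $B^*,S,M_1,M_2\succeq0$ satisfy the Karush-Kuhn-Tucker (KKT) conditions
\begin{equation}
\sum_ic_i(B^*+K_i)^{-1}+M_1=M_2,\qquad B^*M_1=0,\qquad (S-B^*)M_2=0, \label{eq:kkt}
\end{equation}
then
\begin{equation}
\sum_ic_i\,h(X+Z_i|U)\le\sum_i\frac{c_i}{2}\log\left|2\pi e(B^*+K_i)\right| \label{eq:main}
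\end{equation}
for every $(X,U)$ independent of the noises with $\cov(X|U)\preceq S$.
\item[(iii)] In every dimension $p$, problem \eqref{eq:problem} has a Gaussian maximizer for every compatible $(K_i)$ and every $S\succ0$.
\end{enumerate}
More precisely, $(\mathrm T_p)$ implies (ii) and (iii) in dimension $p$. If $(\mathrm T_d)$ fails, there is $\delta>0$ such that, for every $n$, some instance of \eqref{eq:problem} in dimension $2dn$ has a feasible input that beats all Gaussian inputs by at least $n\delta-\sum_i|c_i|\log2$.
\end{theorem}

\begin{remark}
For two unordered noises with weights $(1,-\mu)$ and $\mu\ge1$, the hypotheses of $(\mathrm T_d)$ give $\ip{P_1}{Q_1}\ge\mu^2\ip{P_2}{Q_2}\ge\mu\ip{P_2}{Q_2}$. This recovers \cite{LV07}. In the setting of \cite{WLSSV09}, an element $o$ of weight zero lies below all elements of positive weight and above all elements of negative weight. Then $\sum_ic_i\ip{P_i}{Q_i}\ge\ip{c[P]}{Q_o}\ge0$. The inequality of \cite{LLPS10} is recovered in Section \ref{sec:threshold}.
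\end{remark}

\begin{remark}
Like the results it extends, Theorem \ref{thm:main} concerns all compatible covariances at once. When (i) fails, a particular instance may still have a Gaussian maximizer. The better input constructed below is a mixture of two Gaussian distributions, so we do not claim that time sharing among Gaussian inputs is suboptimal.
\end{remark}

In the next three subsections we assume $(\mathrm T_p)$ and \eqref{eq:kkt}, fix $(X,U)$, and prove \eqref{eq:main}.

\subsection{Monotone Path Construction}

Write $B=B^*$, and let
\begin{equation*}
\D=\{P\succ0:\ P^{-1}\succ B\}=\{P\succ0:\ B^{1/2}PB^{1/2}\prec I\}.
\end{equation*}
This set is open and convex, and $0\prec P'\preceq P\in\D$ implies $P'\in\D$. For $P\in\D$, let $Z\sim\mathcal N(0,P^{-1}-B)$ be independent of $(X,U)$, and define
\begin{equation}
F(P)=\log|2\pi eP^{-1}|-2h(X+Z|U)+\ip{P}{S-B}. \label{eq:F}
\end{equation}
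The following lemma, proved in Appendix \ref{app:fisher}, contains everything that we need to know about entropy.

\begin{lemma}\label{lem:F}
The function $F$ is differentiable on $\D$, and $F(\tau I)\to0$ as $\tau\downarrow0$. Its gradient $G$ satisfies
\begin{equation}
0\preceq G(P')\preceq G(P)\quad\text{for }P'\preceq P,\qquad\qquad \ip{M_1}{G(P)}\le\ip{M_1}{S}. \label{eq:G}
\end{equation}
\end{lemma}

Put $P_i=(B+K_i)^{-1}\in\D$, so that $P\in\C_p$. By \eqref{eq:kkt}, $\ip{c[P]}{S-B}=-\ip{M_1}S$. Therefore \eqref{eq:main} is equivalent to
\begin{equation}
\sum_ic_iF(P_i)\ge-\ip{M_1}{S}. \label{eq:goal}
\end{equation}

Let $\W^*$ be an up-set of maximum weight, and let $\alpha=c(\W^*)>0$. Every increasing function $q:\V\to\mathbb R$ satisfies
\begin{equation}
\sum_{i\in\W^*}c_iq_i\le\alpha\max_{i\in\V}q_i. \label{eq:upset}
\end{equation}
Indeed, $q=\min q+\sum_kt_k\one_{\W_k}$ for some up-sets $\W_k$ and some $t_k\ge0$ with sum $\max q-\min q$. Each $\W^*\cap\W_k$ is an up-set, and so has weight at most $\alpha$.

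The path has two legs. The first enhances the channels in $\W^*$. For $\gamma\in[0,1]$, set
\begin{equation*}
P_i(\gamma)=P_i+\frac{\gamma}{\alpha}\one_{\W^*}(i)M_1,\qquad f(\gamma)=\sum_ic_iF(P_i(\gamma)).
\end{equation*}
We have $P(\gamma)\in\C_p$, and $P_i(\gamma)\in\D$ because $B^{1/2}M_1=0$. The endpoint $\tilde P=P(1)$ satisfies $c[\tilde P]=M_2\succeq0$.

The second leg joins all the $\tilde P_i$ to one matrix $R$. This matrix is supplied by the next proposition, which is proved in Appendix \ref{app:meet}. It is the only place where the trace condition is used.

\begin{proposition}\label{prop:meet}
Assume $(\mathrm T_d)$. Let $\tilde P\in\C_d$ with $c[\tilde P]\succeq0$, and let $\bar P\succ0$ satisfy $\tilde P_i\preceq\bar P$ for all $i$. Then there is a matrix $R$ with $0\preceq R\preceq\bar P$ such that
\begin{equation}
\sum_ic_i\ip{\tilde P_i-R}{Q_i}\ge0\qquad\text{for every }Q\in\C_d. \label{eq:meet}
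\end{equation}
\end{proposition}

Choose $\epsilon>0$ with $\tilde P_i^{-1}-B\succeq\epsilon I$ for all $i$, and apply Proposition \ref{prop:meet} with $\bar P=(B+\epsilon I)^{-1}\in\D$. Let $\tau>0$ be so small that $\bar P+\tau I\in\D$. For $\gamma\in[0,1]$, set
\begin{equation*}
R_\gamma=(1-\gamma)R+\tau I,\qquad g(\gamma)=\sum_ic_i\left\{F(\gamma\tilde P_i+R_\gamma)-F(R_\gamma)\right\}.
\end{equation*}
All arguments of $F$ lie between $\tau I$ and $\bar P+\tau I$, and hence in $\D$. At the endpoints,
\begin{equation}
g(0)=0,\qquad g(1)=\sum_ic_iF(\tilde P_i+\tau I)-c(\V)F(\tau I). \label{eq:ends}
\end{equation}

\subsection{Derivative Evaluation}

Along the first leg,
\begin{equation}
f'(\gamma)=\frac1\alpha\sum_{i\in\W^*}c_i\ip{M_1}{G(P_i(\gamma))}. \label{eq:df}
\end{equation}
Along the second leg, write $G_i=G(\gamma\tilde P_i+R_\gamma)$ and $G_\circ=G(R_\gamma)$. Then
\begin{align}
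g'(\gamma)&=\sum_ic_i\ip{\tilde P_i-R}{G_i}+c(\V)\ip{R}{G_\circ}\nonumber\\
&\overset{(a)}=\sum_ic_i\ip{\tilde P_i-R}{G_i-G_\circ}+\ip{M_2}{G_\circ}, \label{eq:dg}
\end{align}
where (a) uses $c[\tilde P]=M_2$.

\subsection{Lower Bounds}

By \eqref{eq:G}, the family $(G_i-G_\circ)_{i\in\V}$ belongs to $\C_p$, and $G_\circ\succeq0$. Thus the first term of \eqref{eq:dg} is nonnegative by \eqref{eq:meet}, and so is the second. It follows that $g(1)\ge0$. Letting $\tau\downarrow0$ in \eqref{eq:ends} gives $f(1)\ge0$.

Again by \eqref{eq:G}, the function $i\mapsto\ip{M_1}{G(P_i(\gamma))}$ is increasing and at most $\ip{M_1}S$. So \eqref{eq:upset} and \eqref{eq:df} give $f'(\gamma)\le\ip{M_1}S$, and
\begin{equation*}
f(0)\ge f(1)-\ip{M_1}S\ge-\ip{M_1}S.
\end{equation*}
This is \eqref{eq:goal}. Hence $(\mathrm T_p)$ implies (ii) in dimension $p$.

Next, (ii) implies (iii) in the same dimension. Let $B^*$ maximize $\sum_ic_i\log|B+K_i|$ over the compact set $0\preceq B\preceq S$. The constraints are linear and $S/2$ is strictly feasible, so \eqref{eq:kkt} holds for some $M_1,M_2\succeq0$. By \eqref{eq:main} with constant $U$, the input $\mathcal N(0,B^*)$ solves \eqref{eq:problem}.

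\subsection{Necessity of the Trace Condition}\label{sec:nec}

Suppose that $P,Q\in\C_d$ violate $(\mathrm T_d)$. Add $\epsilon(\one_{\W^*}(i)+\epsilon)I$ to $P_i$ and to $Q_i$. For small $\epsilon>0$ the violation persists, so we may assume that $P_i$, $Q_i$, $c[P]$ and $c[Q]$ are all positive definite. Define
\begin{equation*}
K_i=\begin{pmatrix}P_i^{-1}&0\\0&Q_i^{-1}\end{pmatrix},\qquad \Delta=\begin{pmatrix}0&I_d\\I_d&0\end{pmatrix}.
\end{equation*}
In dimension $2dn$, take the compatible covariances $I_n\otimes K_i$ and the constraint $S=sI$. The value of a Gaussian input with covariance $B$ is
\begin{equation*}
\phi_n(B)=\sum_i\frac{c_i}2\log|2\pi e(B+I_n\otimes K_i)|.
\end{equation*}

For $0\preceq B\preceq sI$, in the operator norm,
\begin{equation*}
\left\|(B+I_n\otimes K_i)^{-1}-I_n\otimes K_i^{-1}\right\|\le s\|K_i^{-1}\|^2.
\end{equation*}
Since $\sum_ic_iK_i^{-1}\succ0$, the gradient of $\phi_n$ is positive definite on the whole feasible set once $s$ is small, uniformly in $n$. The best Gaussian value is then $\phi_n(sI)=n\phi_1(sI)$.

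On the other hand,
\begin{equation*}
\frac{d^2}{dt^2}\phi_1(sI+t\Delta)\Big|_{t=0}=-\sum_ic_i\ip{(sI+P_i^{-1})^{-1}}{(sI+Q_i^{-1})^{-1}}.
\end{equation*}
As $s\downarrow0$, this tends to $-\sum_ic_i\ip{P_i}{Q_i}>0$. We can therefore fix a small $s$, and then $t\in(0,s)$, such that
\begin{equation*}
\delta=\tfrac12\phi_1(sI+t\Delta)+\tfrac12\phi_1(sI-t\Delta)-\phi_1(sI)>0.
\end{equation*}
Let $V$ be a uniform random sign. Given $V$, let $X\sim\mathcal N(0,I_n\otimes(sI+Vt\Delta))$. Then $\cov(X)=sI$, and $0\le h(X+Z_i)-h(X+Z_i|V)\le\log2$. Hence
\begin{equation*}
\sum_ic_ih(X+Z_i)\ge n\phi_1(sI)+n\delta-\sum_i|c_i|\log2.
\end{equation*}
For large $n$ this contradicts (iii). The proof of Theorem \ref{thm:main} is complete.

\subsection{Parallel Channels}

\begin{theorem}\label{thm:parallel}
Suppose that some up-set has positive weight. Problem \eqref{eq:problem} has a Gaussian maximizer for all $p$, all diagonal compatible $(K_i)$ and all diagonal $S\succ0$ if and only if $(\mathrm T_1)$ holds. It suffices to check $(\mathrm T_1)$ for $P$ and $Q$ in the finite list
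\begin{equation}
\one_\W\quad\text{with }c(\W)\ge0,\qquad\quad |c(\W')|\one_\W+c(\W)\one_{\W'}\quad\text{with }c(\W)>0>c(\W'), \label{eq:gen}
\end{equation}
where $\W$ and $\W'$ are up-sets.
\end{theorem}

\begin{IEEEproof}
For $d=1$ the instances of Section \ref{sec:nec} are diagonal, which proves necessity.

For sufficiency, maximize the Gaussian objective over diagonal $B$. This gives a diagonal solution of \eqref{eq:kkt}, so $\tilde P_i$ and $\bar P$ are diagonal. Apply Proposition \ref{prop:meet} with $d=1$ to each coordinate, and collect the results in a diagonal matrix $R$. Then \eqref{eq:meet} holds for all $Q\in\C_p$, because it involves only the diagonal entries of $Q$, and each of these belongs to $\C_1$. The rest of the proof of \eqref{eq:main} is unchanged, and does not require $X$ to have independent coordinates.

Finally, let $P=\sum_\W t_\W\one_\W$ with $t_\W\ge0$ and $\sum_\W t_\W c(\W)\ge0$. Pair each term of negative weight with portions of the terms of positive weight so that the weights cancel. This writes $P$ as a nonnegative combination of the functions \eqref{eq:gen}, and the last assertion follows by bilinearity.
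\end{IEEEproof}

\section{Extremal Inequalities With Sharp Thresholds}\label{sec:threshold}

Let $\A$ be a nonempty finite partially ordered set with weights $a_i>0$. We now consider the objective
\begin{equation}
\sum_{i\in\A}a_i\,h(X+Z_i)-\sum_{j=1}^L\mu_j\,h(X+Z_j'),\qquad L\ge1,\quad \mu_j>0. \label{eq:family}
\end{equation}
The covariances of the $Z_i$ are compatible with $\A$, and those of the $Z_j'$ are arbitrary positive definite matrices. Thus $\V$ consists of $\A$ and $L$ isolated elements. Let $\mu^*(a)$ be the least $\mu$ such that
\begin{equation}
\ip{a[P]}{a[Q]}\le\mu\sum_{i\in\A}a_i\ip{P_i}{Q_i} \label{eq:mustar}
\end{equation}
for all increasing positive semi-definite families $P,Q$ on $\A$ of any common size. If there is no such $\mu$, put $\mu^*(a)=\infty$.

\begin{theorem}\label{thm:threshold}
The statements of Theorem \ref{thm:main} hold for \eqref{eq:family} if and only if $\min_j\mu_j\ge\mu^*(a)$. The threshold has the following properties.
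\begin{enumerate}
\item[1)] We have $\mu^*(a)\ge\sum_ia_i$, and $\mu^*(a)$ is finite if and only if $\A$ has a greatest element.
\item[2)] Let $\A$ be a product of $k$ chains, and let $\Xi=(\Xi_1,\dots,\Xi_k)$ have distribution proportional to $a$. Suppose that, for each $l$, the conditional law of $\Xi_l$ is stochastically increasing in $(\Xi_1,\dots,\Xi_{l-1})$. This holds, for example, if the coordinates are independent. Then $\mu^*(a)=\sum_ia_i$.
\item[3)] Let $\A$ consist of a greatest element $\top$ of weight $t$ and $k\ge1$ pairwise incomparable elements of weights $a_1,\dots,a_k$. Put $m=a_1+\dots+a_k$ and $\theta=\max\{m/2,a_1,\dots,a_k\}$. Then
\begin{equation*}
\mu^*(a)=t+m+\frac{\theta(m-\theta)}{t}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
For positive definite noise covariances, \cite[Theorem 1]{XC21} is the case $|\A|=L=1$. Likewise, \cite[Theorem 2]{XC21} is part 2) with $k=L=1$ and $\mu_1=\sum_ia_i$. Theorem \ref{thm:threshold} also settles the case in which no degradedness is assumed and weights of both signs occur. Gaussian inputs are then always optimal if and only if exactly one weight is positive and every negative weight is at least as large in absolute value.
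\end{remark}

\subsection{Reduction to a Threshold}

Let $\mu=\min_j\mu_j\ge\mu^*(a)$. Denote the matrices at the isolated elements by $P_j'$ and $Q_j'$. The hypotheses of $(\mathrm T_d)$ read $\sum_j\mu_jP_j'\preceq a[P]$ and $\sum_j\mu_jQ_j'\preceq a[Q]$. They give
\begin{equation*}
\mu\sum_j\mu_j\ip{P_j'}{Q_j'}\le\Big\langle\sum_j\mu_jP_j',\sum_j\mu_jQ_j'\Big\rangle\le\ip{a[P]}{a[Q]}\le\mu\sum_{i\in\A}a_i\ip{P_i}{Q_i},
\end{equation*}
which is the conclusion of $(\mathrm T_d)$. Conversely, fix $j$, take $P_j'=a[P]/\mu_j$ and $Q_j'=a[Q]/\mu_j$, and put zero at the other isolated elements. Then $(\mathrm T_d)$ becomes \eqref{eq:mustar} with $\mu=\mu_j$. This proves the first assertion.

Constant families show that $\mu^*(a)\ge\sum_ia_i$. If $\top$ is a greatest element, then $a[P]\preceq(\sum_ia_i)P_\top$, and so $\mu^*(a)\le(\sum_ia_i)^2/a_\top$. If there is none, $\A$ has two distinct maximal elements, and their indicators violate \eqref{eq:mustar} for every $\mu$. This proves 1).

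\subsection{Products of Chains}

We adapt the classical proof of Harris's inequality \cite{H60} to matrices. Let $P^{(l)}=\E[P_\Xi|\Xi_1,\dots,\Xi_l]$, and define $Q^{(l)}$ in the same way. These are increasing functions of $(\Xi_1,\dots,\Xi_l)$ in the positive semi-definite order. This is clear for $l=k$. It passes from $l$ to $l-1$ by applying the stochastic monotonicity to each quadratic form $v^TP^{(l)}v$.

Let $\hat P^{(l)}$ and $\hat Q^{(l)}$ be obtained by replacing $\Xi_l$ with a conditionally independent copy given $\Xi_1,\dots,\Xi_{l-1}$. Then
\begin{equation*}
\E\ip{P^{(l)}}{Q^{(l)}}-\E\ip{P^{(l-1)}}{Q^{(l-1)}}=\tfrac12\E\ip{P^{(l)}-\hat P^{(l)}}{Q^{(l)}-\hat Q^{(l)}}\ge0.
\end{equation*}
The inequality holds because $\Xi_l$ lies in a chain, so that the two differences are both positive semi-definite or both negative semi-definite. Summing over $l$ gives $\E\ip{P_\Xi}{Q_\Xi}\ge\ip{\E P_\Xi}{\E Q_\Xi}$. This is \eqref{eq:mustar} with $\mu=\sum_ia_i$, which proves 2).

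\subsection{One Smallest Noise}

Write $\mu=t+m+b$. By 1), we may take $b\ge0$. With $i,j$ ranging over $1,\dots,k$, the right side of \eqref{eq:mustar} minus the left side equals
\begin{align}
&bt\ip{P_\top}{Q_\top}+b\sum_ia_i\ip{P_i}{Q_i}+t\sum_ia_i\ip{P_\top-P_i}{Q_\top-Q_i}\nonumber\\
&\qquad+\sum_{i<j}a_ia_j\ip{P_i-P_j}{Q_i-Q_j}. \label{eq:star}
\end{align}
The second and third terms are nonnegative. We bound the last one by passing to vectors, as in Tsirelson's bound \cite{T80} and in trace versions of the Gr\"uss inequality \cite{B06}. There are symmetric matrices $H_i,H_i'$ of operator norm at most one such that
\begin{equation*}
P_i=\tfrac12P_\top^{1/2}(I+H_i)P_\top^{1/2},\qquad Q_i=\tfrac12Q_\top^{1/2}(I+H_i')Q_\top^{1/2}.
\end{equation*}
Put $\Psi=P_\top^{1/2}Q_\top^{1/2}$, $u_i=H_i\Psi$ and $v_i=\Psi H_i'$. The Frobenius norms $|u_i|$ and $|v_i|$ are at most $\rho=\ip{P_\top}{Q_\top}^{1/2}$, and
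\begin{equation*}
\ip{P_i-P_j}{Q_i-Q_j}=\tfrac14\ip{u_i-u_j}{v_i-v_j}.
\end{equation*}
Any vectors of norm at most $\rho$ satisfy
\begin{equation}
\sum_{i<j}a_ia_j|u_i-u_j|^2=m\sum_ia_i|u_i|^2-\Big|\sum_ia_iu_i\Big|^2\le4\theta(m-\theta)\rho^2. \label{eq:var}
\end{equation}
Indeed, the left side is convex, so it suffices to take all $|u_i|=\rho$. The triangle inequality then gives $|\sum_ia_iu_i|\ge(2\theta-m)\rho$. By \eqref{eq:var} and the Cauchy-Schwarz inequality, \eqref{eq:star} is at least $(bt-\theta(m-\theta))\rho^2$. This proves the upper bound on $\mu^*(a)$.

For the lower bound, choose planar unit vectors $u_i=(\cos\varphi_i,\sin\varphi_i)$ with $|\sum_ia_iu_i|=2\theta-m$. If $\theta=m/2$, use the directions of a possibly degenerate closed polygon with side lengths $a_i$. Otherwise, point the vector of largest weight opposite to all the others. Take
\begin{equation*}
H_i=\begin{pmatrix}\cos\varphi_i&\sin\varphi_i\\\sin\varphi_i&-\cos\varphi_i\end{pmatrix},\qquad P_i=\frac{I+H_i}2,\qquad Q_i=\frac{I-H_i}2,\qquad P_\top=Q_\top=I.
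\end{equation*}
The second and third terms of \eqref{eq:star} vanish. Since $\tr(H_i-H_j)^2=2|u_i-u_j|^2$, the total is $2(bt-\theta(m-\theta))$. This proves 3), and completes the proof of Theorem \ref{thm:threshold}.

\begin{example}
Consider $\sum_{i=1}^4h(X+Z_i)-\mu h(X+Z')$ with $\mu>0$, assuming only that $K_1\preceq K_2,K_3,K_4$. By 3), a Gaussian maximizer always exists if and only if $\mu\ge25/4$. For parallel channels, Theorem \ref{thm:parallel} and the same reduction lead to \eqref{eq:mustar} for scalars. By bilinearity, the threshold is then the largest value of $a(\W)a(\W')/a(\W\cap\W')$ over nonempty up-sets, which is $6$. So for $6\le\mu<25/4$, Gaussian inputs are optimal for all parallel channels but not for all MIMO channels.
\end{example}

\section{Undecidability of Gaussian Optimality}\label{sec:undec}

Condition (i) of Theorem \ref{thm:main} involves matrices of all sizes. We show that this cannot be avoided, even with a single negative term. Uncomputability of the capacity of Gaussian networks is the subject of \cite{Unc26}; the statement here concerns the single-letter problem \eqref{eq:problem}.

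\begin{theorem}\label{thm:undec}
No algorithm decides, given $\A$ and positive rational weights $a_i$ and $\mu_1$, whether statement (iii) of Theorem \ref{thm:main} holds for \eqref{eq:family} with $L=1$. Moreover, among the inputs for which (iii) fails, the least dimension in which it fails is not bounded by any computable function of the input.
\end{theorem}

\subsection{Nonlocal Games}

A game consists of a rational distribution $\pi$ on question pairs $(q,q')\in\{1,\dots,n\}^2$ and a predicate $D(q,q',u,v)\in\{0,1\}$, with answers $u,v\in\{1,\dots,k\}$. Its entangled value is
\begin{equation*}
\omega=\sup\sum_{q,q',u,v}\pi(q,q')D(q,q',u,v)\,\psi^*(\hat E_{qu}\otimes\hat E'_{q'v})\psi.
\end{equation*}
The supremum is over unit vectors $\psi$ in tensor products of two finite-dimensional complex spaces, and over positive semi-definite matrices with $\sum_u\hat E_{qu}=I$ and $\sum_v\hat E'_{q'v}=I$. By Naimark dilation, requiring these matrices to be projections gives the same value. We use the following theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}: \emph{there is an algorithm that maps a Turing machine to a game with $\omega=1$ if the machine halts, and $\omega\le1/2$ if it does not.}

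Let $\mathcal X$ and $\mathcal Y$ be two disjoint copies of the set of pairs $(q,u)$, each of size $N=nk$. Order each copy as $n$ disjoint chains, with $(q,u)\le(q,u')$ for $u\le u'$. For increasing positive semi-definite families $A$ on $\mathcal X$ and $B$ on $\mathcal Y$, let
\begin{equation*}
E_{qu}=A_{(q,u)}-A_{(q,u-1)},\qquad E'_{q'v}=B_{(q',v)}-B_{(q',v-1)},
\end{equation*}
where $A_{(q,0)}=B_{(q',0)}=0$. Summation by parts gives computable rational numbers $g_{xy}\in[-\frac12,\frac12]$ such that
\begin{equation*}
\Omega(A,B):=\frac14\sum_{q,q',u,v}\pi(q,q')D(q,q',u,v)\ip{E_{qu}}{E'_{q'v}}=\sum_{x\in\mathcal X,\,y\in\mathcal Y}g_{xy}\ip{A_x}{B_y}.
\end{equation*}

\begin{lemma}\label{lem:game}
If $A_x\preceq\bar A$ and $B_y\preceq\bar B$ for all $x$ and $y$, then $\Omega(A,B)\le\frac\omega4\ip{\bar A}{\bar B}$. No smaller constant is valid for all matrix sizes.
\end{lemma}

\begin{IEEEproof}
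Write $E_{qu}=\bar A^{1/2}\hat E_{qu}\bar A^{1/2}$ with $\hat E_{qu}\succeq0$ and $\sum_u\hat E_{qu}\preceq I$, and similarly for $E'$. Let $\psi$ be the vector of entries of $\Psi=\bar A^{1/2}\bar B^{1/2}$. Then $|\psi|^2=\ip{\bar A}{\bar B}$ and $\ip{E_{qu}}{E'_{q'v}}=\psi^T(\hat E_{qu}\otimes\hat E'_{q'v})\psi$. Enlarging one matrix for each question makes the sums equal to $I$ and cannot decrease the payoff. This gives the inequality.

Conversely, take any strategy, and let $\Psi$ be the coefficient matrix of $\psi$. Put $E_{qu}=\Psi^*\hat E_{qu}\Psi$, $E'_{q'v}=(\hat E'_{q'v})^T$, $\bar A=\Psi^*\Psi$ and $\bar B=I$. Then $\tr(E_{qu}E'_{q'v})=\psi^*(\hat E_{qu}\otimes\hat E'_{q'v})\psi$ and $\tr(\bar A\bar B)=1$. Replace each Hermitian matrix by its real representation of twice the size. This preserves the order and doubles these traces, so the constant is sharp.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:undec}}

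Given the game of a Turing machine, form $\A$ by adding the following elements to $\mathcal X\cup\mathcal Y$:
\begin{itemize}
\item for each $(x,y)\in\mathcal X\times\mathcal Y$, an element $e_{xy}$ above $x$ and $y$, of weight $1-g_{xy}$;
\item an element $\bar x$ above all of $\mathcal X$ and an element $\bar y$ above all of $\mathcal Y$, each of weight $3N^2$;
\item a greatest element $\top$, of weight $3/16$.
\end{itemize}
The order is the one generated by these relations. Let $\sigma$ be the total weight of the new elements. Give every element of $\mathcal X\cup\mathcal Y$ the same positive integer weight $w$, chosen so that $4N\sigma/w+\sigma^2/w^2\le1/16$. Set $\mu_1=w^2$. We claim that $\mu^*(a)\le w^2$ if and only if the machine does not halt.

Suppose first that it halts. By Lemma \ref{lem:game}, there are $A,B,\bar A,\bar B$ with $\Omega(A,B)>\frac3{16}\ip{\bar A}{\bar B}$. Define increasing families by
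\begin{align*}
&P_x=P_{e_{xy}}=A_x,&&P_{\bar x}=P_\top=\bar A,&&P_y=P_{\bar y}=0,\\
&Q_y=Q_{e_{xy}}=B_y,&&Q_{\bar y}=Q_\top=\bar B,&&Q_x=Q_{\bar x}=0.
\end{align*}
Then
\begin{equation*}
\sum_ia_i\ip{P_i}{Q_i}=\frac3{16}\ip{\bar A}{\bar B}-\Omega(A,B)+\sum_{x,y}\ip{A_x}{B_y}<\sum_{x,y}\ip{A_x}{B_y}\le\frac{\ip{a[P]}{a[Q]}}{w^2}.
\end{equation*}
Hence $\mu^*(a)>w^2$.

Suppose now that it does not halt, and let $P,Q$ be any increasing positive semi-definite families on $\A$. Write
\begin{equation*}
\chi_{ij}=\ip{P_i}{Q_j}+\ip{P_j}{Q_i},\qquad\Lambda=\ip{P_{\bar x}}{Q_{\bar x}}+\ip{P_{\bar y}}{Q_{\bar y}}.
\end{equation*}
We have $a[P]/w\preceq\sum_{i\in\mathcal X\cup\mathcal Y}P_i+(\sigma/w)P_\top$, and the sum here is at most $2NP_\top$. The same holds for $Q$. By the choice of $w$,
\begin{equation}
\frac{\ip{a[P]}{a[Q]}}{w^2}\le\sum_{x,y}\chi_{xy}+N^2\Lambda+\frac1{16}\ip{P_\top}{Q_\top}. \label{eq:u1}
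\end{equation}
If $i,j\le e$, then $P_e\pm(P_i-P_j)\succeq0$ and $Q_e\pm(Q_i-Q_j)\succeq0$. Adding the two inner products with matching signs gives $\ip{P_e}{Q_e}+\ip{P_i-P_j}{Q_i-Q_j}\ge0$. In particular,
\begin{equation}
\ip{P_{e_{xy}}}{Q_{e_{xy}}}\ge\chi_{xy}-\Lambda,\qquad\ip{P_\top}{Q_\top}\ge\chi_{\bar x\bar y}-\Lambda. \label{eq:u2}
\end{equation}
Consequently,
\begin{align*}
\sum_ia_i\ip{P_i}{Q_i}-\frac{\ip{a[P]}{a[Q]}}{w^2}
&\overset{(a)}\ge\frac18(\chi_{\bar x\bar y}-\Lambda)+\sum_{x,y}(1-g_{xy})(\chi_{xy}-\Lambda)-\sum_{x,y}\chi_{xy}+2N^2\Lambda\\
&\overset{(b)}\ge\frac18\chi_{\bar x\bar y}-\sum_{x,y}g_{xy}\chi_{xy}\ \overset{(c)}\ge\ 0,
\end{align*}
where
\begin{enumerate}
\item[(a)] uses \eqref{eq:u1} and \eqref{eq:u2}, after dropping the nonnegative terms of weight $w$;
\item[(b)] uses $\frac18+\frac32N^2\le2N^2$;
\item[(c)] is Lemma \ref{lem:game} with $\omega\le\frac12$, applied to $(P|_{\mathcal X},Q|_{\mathcal Y})$ and to $(Q|_{\mathcal X},P|_{\mathcal Y})$.
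\end{enumerate}
This proves the claim. By Theorem \ref{thm:threshold}, an algorithm for (iii) would decide the halting problem.

For fixed $d$, condition $(\mathrm T_d)$ is a first-order sentence over the reals, and is therefore decidable \cite{Ta51}. A failure of (iii) in dimension $p$ forces a failure of $(\mathrm T_p)$, and a failure of any $(\mathrm T_d)$ forces a failure of (iii). A computable bound on the dimension would thus decide (iii) by finitely many tests. This completes the proof.

\section{Capacity of a Fading MIMO Broadcast Channel With Degraded Message Sets}\label{sec:bc}

\subsection{Problem Statement}

Let $a$ be a probability distribution on $\A$ with full support. Let $(K_i)_{i\in\A}$ be compatible, and let $Z_0$ have an arbitrary covariance $K_0\succ0$. Consider the memoryless broadcast channel
\begin{equation*}
Y_0=X+Z_0,\qquad Y_1=(\Xi,\,X+Z_\Xi).
\end{equation*}
The state $\Xi\sim a$ is drawn independently at each time and is unknown to the transmitter. A message of rate $R_0$ is sent to both receivers, and a message of rate $R_1$ is sent to receiver 1. The input satisfies $\frac1n\sum_{t=1}^n\E[X_tX_t^T]\preceq S$, where $S\succ0$. Define
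\begin{equation*}
C_0(B)=\frac12\log\frac{|B+K_0|}{|K_0|},\qquad C_1(B)=\sum_{i\in\A}\frac{a_i}2\log\frac{|B+K_i|}{|K_i|}.
\end{equation*}

\begin{theorem}\label{thm:bc}
If $\mu^*(a)=1$, the capacity region is the set of nonnegative pairs $(R_0,R_1)$ that satisfy, for some $0\preceq B\preceq S$,
\begin{equation}
R_0\le C_0(S)-C_0(B),\qquad R_0+R_1\le\min\{C_1(S),\ C_1(B)+C_0(S)-C_0(B)\}. \label{eq:region}
\end{equation}
\end{theorem}

\begin{remark}
Suppose that receiver 1 knows $\Xi$ and observes $\diag(\Xi)HX$ in white noise of unit variance. Let $H$ be invertible, and let the antenna gains $\Xi_1,\dots,\Xi_p$ be independent with finitely many positive values. Then $K_\xi^{-1}=H^T\diag(\xi)^2H$ is increasing in the product order, and part 2) of Theorem \ref{thm:threshold} gives $\mu^*(a)=1$. As soon as two antennas fade, these states are not totally ordered, so the inequality of \cite{LLPS10,XC21} does not apply. Scalar one-sided fading with private messages was studied in \cite{JV11}.
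\end{remark}

\subsection{Proof of Theorem \ref{thm:bc}}

We use the K\"orner-Marton theorem \cite{KM77}, \cite[Sec.~8.1]{EK11}, in its standard form with an input constraint. It states that the capacity region is the closure of the set of nonnegative pairs with
\begin{equation}
R_0\le I(U;Y_0),\qquad R_0+R_1\le\min\{I(X;Y_1),\ I(U;Y_0)+I(X;Y_1|U)\} \label{eq:KM}
\end{equation}
for some $U\to X\to(Y_0,Y_1)$ with $\E[XX^T]\preceq S$. Taking $X=U+X'$, with independent $U\sim\mathcal N(0,S-B)$ and $X'\sim\mathcal N(0,B)$, shows that \eqref{eq:region} is achievable.

For the converse, let $(R_0,R_1)$ satisfy \eqref{eq:KM}. The maximum entropy bound gives $R_0\le C_0(S)$ and $R_0+R_1\le C_1(S)$. The claimed region is closed, so we may assume that $R_0<C_0(S)$. Let $B^*$ maximize $C_1(B)-C_0(B)$ subject to
\begin{equation*}
0\preceq B\preceq S,\qquad C_0(B)\le C_0(S)-R_0.
\end{equation*}
If the last constraint is active, then $B^*\ne0$. In that case, for small $\epsilon>0$, the direction $\epsilon S-B^*$ points into the interior of $\{0\preceq B\preceq S\}$, and $C_0$ has a strictly negative derivative along it. So the Mangasarian-Fromovitz constraint qualification holds in either case. It gives a multiplier $\lambda\ge0$ with
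\begin{equation}
\lambda R_0=\lambda\left(C_0(S)-C_0(B^*)\right), \label{eq:slack}
\end{equation}
such that $B^*$ satisfies \eqref{eq:kkt} with weights $a_i$ on $K_i$ and $-\mu$ on $K_0$, where $\mu=1+\lambda$. Then
\begin{align*}
\mu R_0+R_1&\overset{(a)}\le\mu I(X;Y_0)+I(X;Y_1|U)-\mu I(X;Y_0|U)\\
&\overset{(b)}\le\mu C_0(S)+C_1(B^*)-\mu C_0(B^*),
\end{align*}
where (a) follows from \eqref{eq:KM}, and (b) uses \eqref{eq:main}, which applies by Theorem \ref{thm:threshold} because $\mu\ge\mu^*(a)$. Subtracting \eqref{eq:slack} gives the remaining inequality of \eqref{eq:region} with $B=B^*$. This completes the proof.

\section{Conclusion}\label{sec:concl}

For given weights and degradedness relations, Gaussian optimality in \eqref{eq:problem} for all compatible covariances is equivalent, outside a trivial case, to a trace condition. When the condition holds, a monotone path with a suitable meeting point proves the extremal inequality. The condition yields sharp thresholds for several natural orders. It is a finite test for parallel channels and is undecidable in general. We have not treated inequalities with two nested auxiliary variables, such as \cite[Theorems 3 and 4]{XC21}, and we do not know whether they admit a similar characterization.

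\appendices

\section{Preliminaries on Fisher Information}\label{app:fisher}

Let $Y=X+Z$, where $Z\sim\mathcal N(0,K)$ is independent of $(X,U)$ and $K\succ0$. The score of $Y$ given $U$ is $\rho=-K^{-1}\E[Z|Y,U]$, and the conditional Fisher information is $J=\E[\rho\rho^T]$. For $\cov(X|U)\preceq S$, we have the standard facts
\begin{equation}
\nabla_Kh(Y|U)=\tfrac12J,\qquad\quad(S+K)^{-1}\preceq J\preceq K^{-1}. \label{eq:facts}
\end{equation}
The first is the matrix de Bruijn identity \cite{PV06}. The lower bound is the Cram\'er-Rao inequality \cite{DCT91}, and the upper bound is Jensen's inequality. The conditional forms are collected in \cite[Appendix A]{XC21}.

\begin{IEEEproof}[Proof of Lemma \ref{lem:F}]
Let $A=P^{-1}=B+K$. Since $dK=-A\,(dP)\,A$, equations \eqref{eq:F} and \eqref{eq:facts} give
\begin{equation*}
G(P)=AJA-A+S-B.
\end{equation*}
Put $C=S+K$. From $(A-C)C^{-1}(A-C)\succeq0$ we get $AJA\succeq AC^{-1}A\succeq2A-C$, and hence $G(P)\succeq0$. From $J\preceq K^{-1}$ we get $G(P)\preceq S+BK^{-1}B$. Since $BM_1=0$, this gives $\ip{M_1}{G(P)}\le\ip{M_1}S$.

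Next we prove monotonicity, which is the matrix Fisher information inequality in the form used in \cite[Sec.~III-C]{XC21}. Let $P'\preceq P$ and $\Sigma=P'^{-1}-P^{-1}\succeq0$. Let $Y'=Y+W$, where $W\sim\mathcal N(0,\Sigma)$ is independent of $(X,U,Z)$. Denote the score and the Fisher information of $Y'$ by $\rho'$ and $J'$. Conditioning first on $(X,U,Z+W)$ shows that
\begin{equation*}
\E[Z|Y',U]=-K\rho',\qquad\E[W|Y',U]=-\Sigma\rho'.
\end{equation*}
Also $\rho=-K^{-1}\E[Z|Y,W,U]$, so $\E[\rho|Y',U]=\rho'$. Thus $(A+\Sigma)\rho'=\E[A\rho-W|Y',U]$. Since $\rho$ and $W$ are independent, Jensen's inequality yields
\begin{equation*}
(A+\Sigma)J'(A+\Sigma)\preceq AJA+\Sigma,
\end{equation*}
which is $G(P')\preceq G(P)$.

Finally, $\log|2\pi eK|\le2h(Y|U)\le\log|2\pi e(S+K)|$. With $K=\tau^{-1}I-B$, this reads
\begin{equation*}
-\log|I+\tau(S-B)|\le F(\tau I)-\tau\tr(S-B)\le-\log|I-\tau B|.
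\end{equation*}
Hence $F(\tau I)\to0$ as $\tau\downarrow0$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:meet}}\label{app:meet}

The left side of \eqref{eq:meet} is affine in $R$ and linear in $Q$. The sets $\{R:0\preceq R\preceq\bar P\}$ and $\{Q\in\C_d:\sum_i\tr Q_i=1\}$ are compact and convex. By the minimax theorem, it suffices to find, for each fixed $Q\in\C_d$, some $R$ in the first set that satisfies the inequality.

Write $\bar P^{1/2}c[Q]\bar P^{1/2}=H_+-H_-$, where $H_\pm\succeq0$ are the positive and negative parts. Let $\Pi$ be the orthogonal projection onto the range of $H_-$, and set
\begin{equation*}
R=\bar P^{1/2}\Pi\bar P^{1/2},\qquad N=\bar P^{-1/2}H_-\bar P^{-1/2}.
\end{equation*}
Then $0\preceq R\preceq\bar P$, $N\succeq0$, $c[Q]+N\succeq0$, and
\begin{equation}
\ip{\bar P}{N}=\tr H_-=-\ip{R}{c[Q]}. \label{eq:RN}
\end{equation}
The family $Q_i'=Q_i+\alpha^{-1}\one_{\W^*}(i)N$ belongs to $\C_d$ and has $c[Q']=c[Q]+N\succeq0$. Therefore
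\begin{align*}
0&\overset{(a)}\le\sum_ic_i\ip{\tilde P_i}{Q_i}+\frac1\alpha\sum_{i\in\W^*}c_i\ip{\tilde P_i}{N}\\
&\overset{(b)}\le\sum_ic_i\ip{\tilde P_i}{Q_i}+\ip{\bar P}{N}\ \overset{(c)}=\ \sum_ic_i\ip{\tilde P_i-R}{Q_i},
\end{align*}
where (a) is $(\mathrm T_d)$ for $\tilde P$ and $Q'$, (b) is \eqref{eq:upset} for the increasing function $i\mapsto\ip{\tilde P_i}N$, and (c) is \eqref{eq:RN}. This proves the proposition.

\end{document}
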